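\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cond}{\stackrel{\mathcal{D}}{\to}}
\newcommand{\conp}{\stackrel{\mathbb{P}}{\to}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\Gam}{\mathbf{\Gamma}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\newtheorem{theorem}{Theorem}[section]
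\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{The efficiency bound for linear contrasts in high-dimensional regression under optimal subsampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We determine how accurately a linear contrast can be estimated when $n$ Gaussian predictors of dimension proportional to $n$ are available, but only a fixed fraction of the responses can be used. The regression parameter need not be sparse or small, and the subsample may be chosen by any rule, including sequential rules that react to earlier responses. We give a variational formula for the minimax asymptotic variance and the local power envelope. Both are attained by an asymptotically normal ridge estimator that adapts to the noise level and the signal strength. The formula also gives the limiting variance of exact $c$-optimal subsamples for least squares. Two basic principles of fixed-dimensional subsampling fail in this regime. Every rule that samples observations independently is strictly inefficient, by a factor that can be arbitrarily large, and optimal approximate designs promise strictly more information than any subsample contains. The proof identifies the best subsample with the ground state of a spin glass.
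\end{abstract}

MSC2020 subject classifications: Primary 62K05, 62J07; secondary 62C20, 82B44.

\section{Introduction}

When responses are expensive, a regression model is fitted to a subsample, and one has to decide which observations to keep. In fixed dimension this problem has a simple asymptotic solution. One computes an optimal approximate design that is bounded by the predictor distribution, and keeps an observation if its predictor falls into a region determined by this design; see \cite{Fedorov,PronzatoWang}. The best independent sampling rule, the best subset and the best approximate design then carry the same information to first order.

Lam, D\"ornemann and Dette \cite{LDD} studied inference for linear contrasts from a subsample whose size is proportional to the dimension. For uniform sampling, isotropic predictors and a vanishing signal, they constructed a ridge-based test and computed its local power. Their work raises the design question: what is the largest power, or the smallest variance, that any choice of the subsample can deliver? We answer it for Gaussian predictors and errors, at every signal strength.
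\begin{itemize}
\item We compute the limiting information of the best subsample (Theorem~\ref{thm_limit}). It determines the minimax variance and the power envelope over all selection rules and all estimators or tests (Theorem~\ref{thm_bound}). A two-stage ridge procedure attains both (Theorem~\ref{thm_clt}).
\item We compute the efficiency bound for independent sampling with arbitrary inclusion probabilities, and prove that one exchange step strictly improves on it (Theorem~\ref{thm_ind}). The loss from independent sampling is unbounded (Corollary~\ref{cor_gap}).
\item We prove that no subsample reaches the information of the optimal approximate design (Theorem~\ref{thm_app}).
\end{itemize}
The reason for both gaps is that a subsample can be chosen so that the nuisance parts of its predictors nearly cancel. This is a property of the selected set as a whole, and optimizing it is a non-convex random problem. We solve that problem by interpolation and cavity arguments.

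\subsection{Overview of the main results}

Let
\[
Y_i=X_i^\top\beta_0+\varepsilon_i,\qquad i=1,\dots,n,\qquad X_i\in\R^p,\qquad p/n\to\kappa .
\]
All predictors are visible, about $Rn$ responses can be obtained, and the target is $c_n^\top\beta_0$. We say that a method has information $\cI$ if its worst-case asymptotic variance is $1/(n\cI)$. Let $U(r)$ be the information of a uniform subsample with rate $r$, which is the root of a quadratic equation. Throughout, $\xi$ denotes a standard normal variable or vector. Define $t_R$ and $R^+\in(R,1)$ by
\[
\PP(|\xi|>t_R)=R,\qquad R^+=\E[\xi^2\one\{|\xi|>t_R\}].
\]
Our main result is formula \eqref{eq_Istar} for the optimal information $\cI^*$. For all $\kappa>0$, $R\in(0,1)$ and every positive finite signal strength, it satisfies
\begin{equation}\label{eq_chain}
\underbrace{U(R)}_{\text{uniform}}\ <\ \underbrace{\frac{R^+}{R}\,U(R)}_{\text{best independent rule}}\ <\ \underbrace{\cI^*}_{\text{best rule}}\ <\ U(R^+),
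\end{equation}
and the optimal approximate design has information at least $U(R^+)$. If $\kappa$ or the signal strength tends to zero, then $U$ becomes linear and the last three terms merge. The two gaps are therefore invisible both in fixed dimension and under a vanishing signal.

\subsection{Related work}

The theory of $c$-optimal designs begins with Elfving \cite{Elfving}. For subsample selection in regression, see \cite{MaMahoneyYu,WangYangStufken,WangYuSingh,YangEtAl}. Approximate designs can be rounded with relative loss $\epsilon$ when the subsample size is at least of order $p/\epsilon^2$ \cite{AllenZhu}. In the proportional regime this leaves a constant factor undetermined. Selection among all subsets was studied for perceptron learning in \cite{Cui} by the non-rigorous replica method. Normal approximations for contrasts without subsampling are given in \cite{BellecZhang}.

Our formula is of Parisi type. Such formulas were predicted for sparse least squares problems by the replica method; see, for example, \cite{Obuchi}. They have recently been proved for perceptrons and orthogonally invariant models with Ising or spherical spins \cite{OpenAI,ChenMourrat} and for the Hopfield model \cite{AliEtAl}. We need a zero-temperature formula on the set of sparse vectors of fixed length, with a random external field, and derive it directly. The scheme of the proof comes from spin glass theory. It combines Guerra's interpolation \cite{Guerra} in Poisson form \cite{FranzLeone}, an external cascade field \cite{Mourrat}, and the cavity method of \cite{ASS} with blocks of coordinates \cite{PanchenkoVector}. The elementary inequality \eqref{eq_concave} makes the two resulting bounds match.

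Three statistical papers are closest to ours. The results of \cite{LDD} allow non-Gaussian data, which we do not, but concern uniform sampling only. Eftekhari, Banerjee and Ritov \cite{EBR} optimize a sampling distribution for the debiased Lasso. There, sparsity makes the nuisance parameter estimable. Kolossov, Montanari and Tandon \cite{KMT} obtain exact proportional asymptotics for the test error under independent selection. To our knowledge, the efficiency bound for a contrast over all selection rules was not known in the proportional regime, even for least squares.

\section{Theoretical Results}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. A subscript $S$ restricts to the coordinates or rows in $S$, and restricted vectors are padded with zeros when needed. The matrix $\X$ has rows $X_i^\top$. The parameter $\rho$ bounds the signal strength.

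\medskip
\textbf{Assumptions}
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} The dimension and the budget $m=m_n$ satisfy $p/n\to\kappa\in(0,\infty)$ and $m/n\to R\in(0,1)$.
\item\label{A2} The $X_i$ are independent $\mathcal N(0,\Sig_n)$ vectors, where $\Sig_n$ is positive definite. The contrast is scaled so that $c_n^\top\Sig_n^{-1}c_n=1$.
\item\label{A3} The errors are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$, independent of $\X$.
\item\label{A4} Either $\rho\in(0,\infty)$ and $\Sig_n$ is known, or $\rho=\infty$ and $\kappa<R$. In the second case $\Sig_n$ may be unknown.
\end{enumerate}

Put $d=p-1$ and complete $\Sig_n^{-1/2}c_n$ to an orthogonal matrix $(\Sig_n^{-1/2}c_n,\mathbf O)$. Let
\[
\theta=c_n^\top\beta_0,\quad \eta=\mathbf O^\top\Sig_n^{1/2}\beta_0,\quad x_i=c_n^\top\Sig_n^{-1}X_i,\quad g_i=\mathbf O^\top\Sig_n^{-1/2}X_i .
\]
If $\G\in\R^{n\times d}$ has rows $g_i^\top$, the model becomes $Y=\theta x+\G\eta+\varepsilon$, and the entries of $(x,\G)$ are independent standard normal. The parameter space is $\{\theta\in\R,\ \|\eta\|\le\rho\}$. Note that $\|\eta\|^2=\beta_0^\top\Sig_n\beta_0-\theta^2$.

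A \emph{selection rule} picks $m$ distinct indices one after another. Each choice may depend on $\X$, on independent randomization and on the responses of the indices already picked. An estimator or test may use all this information. For a sequence of rules and estimators, the worst-case asymptotic variance is
\[
\cV=\lim_{L\to\infty}\liminf_{n\to\infty}\ \sup_{\theta\in\R,\,\|\eta\|\le\rho}\E\min\{n(\hat\theta-\theta)^2,L\}.
\]

The information of a set $S\subset\{1,\dots,n\}$ is
\begin{equation}\label{eq_J}
J(S)=\min_{b\in\R^d}\Big\{\frac{\|x_S-\G_Sb\|^2}{\sigma^2}+\frac{d\|b\|^2}{\rho^2}\Big\},\qquad J_n^*=\max_{|S|=m}J(S).
\end{equation}
For $\rho<\infty$, let $\K=\sigma^2\I_n+\rho^2\G\G^\top/d$, let $\K_S$ be its principal submatrix, and put $w=\K_S^{-1}x_S$. Then
\begin{equation}\label{eq_dual}
J(S)=x^\top w=w^\top\K w=\max_{\supp w'\subset S}\{2x^\top w'-w'^\top\K w'\}.
\end{equation}
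In particular, changing $\sigma$ and $\rho$ by factors in $[t^{-1},t]$ changes $J(S)$ by a factor in $[t^{-2},t^2]$. We call this the scaling bound. We use the estimator
\[
\hat\theta_S=w^\top Y/w^\top x,
\]
which is the $\theta$-component of the ridge fit on $S$ with penalty $\sigma^2d\rho^{-2}\|\eta\|^2$. For $\rho=\infty$, we let $\sigma^2w$ be the least squares residual of $x_S$ on $\G_S$. Then $\hat\theta_S$ is the least squares estimator and $1/J(S)=\sigma^2c_n^\top(\X_S^\top\X_S)^{-1}c_n$. Thus \eqref{eq_J} contains the classical exact $c$-optimal design problem.

\subsection{Arbitrary selection rules}

For $\lambda>0$, let $\mathcal D_\lambda$ be the set of continuous, concave, nonincreasing, piecewise linear functions $D:[0,1]\to[1/\lambda,\infty)$. Suppose $D$ has knots $0=q_0<\dots<q_k=1$ and slope $-\gamma_l$ on $(q_{l-1},q_l)$, and put $\Delta_l=\kappa\int_{q_{l-1}}^{q_l}D^{-2}$. For a function $f$ on a Euclidean space, set $f_k=f$ and
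\begin{equation}\label{eq_rec}
f_{l-1}(v)=\frac1{\gamma_l}\log\E\exp\big\{\gamma_lf_l(v+\sqrt{\Delta_l}\,\xi)\big\},\qquad \cR_D(f)=\E f_0(\xi).
\end{equation}
A step with $\gamma_l=0$ is an ordinary expectation, and the value $+\infty$ is allowed. For $a>0$, $\mu\ge0$ and $v\in\R$, let $f^{a,\mu}(v)=(v^2/(2a)-\mu)_+$. Define
\[
\Psi_D(a,\mu)=\frac a2+\mu R+\cR_D(f^{a,\mu}),\qquad
\cC_\lambda(D)=\frac\kappa2\Big[\frac1\lambda\int_0^1D^{-2}-\int_0^1D^{-1}-\frac1{D(1)}\Big],
\]
and
\begin{equation}\label{eq_Istar}
\cE(\lambda)=\inf_{D\in\mathcal D_\lambda,\,a>0,\,\mu\ge0}\{\Psi_D(a,\mu)+\cC_\lambda(D)\},\qquad
\cI^*=\sup_{s>0}\Big\{2s\,\cE\Big(\frac{s\rho^2}\kappa\Big)-\sigma^2s^2\Big\}.
\end{equation}
For $\rho=\infty$, we define $\cI^*$ as the decreasing limit of \eqref{eq_Istar} as $\rho\to\infty$.

\begin{theorem}\label{thm_limit}
Under \ref{A1}--\ref{A4}, we have $J_n^*/n\to\cI^*$ in $L^1$, and $\cI^*>0$. In particular, if $\kappa<R$ and $\rho=\infty$, then
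\[
n\sigma^2\min_{|S|=m}c_n^\top(\X_S^\top\X_S)^{-1}c_n\conp1/\cI^* .
\]
\end{theorem}

Let $S^*$ be the first maximizer in \eqref{eq_J} in a fixed ordering of the subsets, and let $z_{1-\alpha}$ be the standard normal $(1-\alpha)$-quantile.

\begin{theorem}\label{thm_bound}
Assume \ref{A1}--\ref{A4}.
\begin{enumerate}[label=(\alph*)]
\item All selection rules and estimators satisfy $\cV\ge1/\cI^*$, and equality holds for $\hat\theta_{S^*}$.
\item Consider any selection rules and any tests of $\theta=\theta_n$ that have asymptotic level $\alpha$ uniformly in $\|\eta\|\le\rho$. For $t>0$,
\[
\limsup_{n\to\infty}\ \inf_{\|\eta\|\le\rho}\PP_{\theta_n+t/\sqrt n,\,\eta}(\text{reject})\le\PP\big(\xi+t\sqrt{\cI^*}>z_{1-\alpha}\big).
\]
\end{enumerate}
\end{theorem}

For $\rho=\infty$, the usual $t$-test on $S^*$ attains the bound in (b), and it uses neither $\sigma$ nor $\Sig_n$. For finite $\rho$ we estimate the tuning parameters from the first $n_0=\lceil n^{3/4}\rceil$ observations, by the method of moments as in \cite{Dicker}:
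\[
\hat\rho^2=\frac1{n_0(n_0-1)}\sum_{i\ne j\le n_0}Y_iY_jg_i^\top g_j,\qquad
\hat\sigma^2=\frac1{n_0}\sum_{i\le n_0}Y_i^2-\Big(\frac1{n_0}\sum_{i\le n_0}x_iY_i\Big)^2-\hat\rho^2 .
\]
Values below $1/n$ are replaced by $1/n$. Using $(\hat\sigma,\hat\rho)$ in place of $(\sigma,\rho)$, maximize $J$ over the subsets of size $m-n_0$ of the remaining observations. Call the maximum $\hat J_n$ and the corresponding estimator $\hat\theta_n$.

\begin{theorem}\label{thm_clt}
Assume \ref{A1}--\ref{A4} with $\rho<\infty$. Along every parameter sequence with bounded $\theta$ and $\|\eta\|\le\rho$,
\[
\hat J_n^{1/2}(\hat\theta_n-\theta)\cond\mathcal N(0,1)\qquad\text{and}\qquad\hat J_n/n\ge\cI^*-o_\PP(1).
\]
If $\|\eta\|\to\rho$, then $\hat J_n/n\conp\cI^*$. For bounded $\theta_n$, the test that rejects when $\hat J_n^{1/2}(\hat\theta_n-\theta_n)>z_{1-\alpha}$ therefore attains the bound of Theorem~\ref{thm_bound}(b), for all finite $\rho$ and all $\sigma$ simultaneously.
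\end{theorem}

\subsection{Independent sampling and approximate designs}

In this subsection $\rho<\infty$. For $r>0$, let $U(r)$ be the positive solution of
\begin{equation}\label{eq_U}
\frac rU=\sigma^2+\frac{\kappa\rho^2}{\kappa+\rho^2U}.
\end{equation}
An \emph{independent rule} keeps observation $i$ with probability $\pi_n(X_i)$, using independent randomization. Here $\pi_n:\R^p\to[0,1]$ is any measurable function with $\E\pi_n(X_1)\to R$, so the subsample size is random.

\begin{theorem}\label{thm_ind}
Assume \ref{A1}--\ref{A4} with $\rho<\infty$, and put $\cI_{\rm ind}=R^+U(R)/R$.
\begin{enumerate}[label=(\alph*)]
\item The smallest value of $\cV$ over all independent rules and all estimators is $1/\cI_{\rm ind}$. It is attained by $\hat\theta_{S_0}$ with $S_0=\{i:|x_i|>t_R\}$. For uniform sampling, the smallest value is $1/U(R)$.
\item We have $\cI_{\rm ind}<\cI^*$. A subsample of size $|S_0|$ with $\cV<1/\cI_{\rm ind}$ can be computed in polynomial time.
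\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor_gap}
There is an absolute constant $c>0$ such that, for $\kappa\le R$ and every $\rho$,
\[
\cI^*\ge\frac{c\,\kappa(1-\kappa)}{\sigma^2\log(e/\kappa)} .
\]
A linear program finds at most $p$ observations with this much information. If $\kappa=R$, then $\cI^*/\cI_{\rm ind}\ge c_R\,\rho/\sigma$, where $c_R>0$ depends only on $R$.
\end{corollary}

An approximate design is a vector $\pi\in[0,1]^n$ with $\sum_i\pi_i\le m$. Its information is given by \eqref{eq_J} with $\sum_i\pi_i(x_i-g_i^\top b)^2$ in place of $\|x_S-\G_Sb\|^2$. Let $J_n^{\rm app}$ be the maximum over $\pi$.

\begin{theorem}\label{thm_app}
Assume \ref{A1}--\ref{A4} with $\rho<\infty$. Then $\cI^*<U(R^+)$ and $J_n^{\rm app}/n\ge U(R^+)-o_\PP(1)$. Hence every rounding of the optimal approximate design loses a positive fraction of its information.
\end{theorem}

\begin{remark}
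The set $S^*$ is defined by exhaustive search. We do not know whether $\cI^*$ can be attained in polynomial time. The strict inequalities in \eqref{eq_chain} are proved for finite $\rho$.
\end{remark}

\section{Proofs}

Constants $c,C>0$ do not depend on $n$. We use repeatedly that $\|x\|^2/n$ and $\|\G\|^2/n$ are bounded by a constant with probability tending to one, and that each of their exponential moments is bounded for large $n$.

\subsection{Proof of Theorem \ref{thm_limit}}\label{sec_main}

First let $\rho<\infty$. By Lemma~\ref{lem_exchange} and monotonicity of $J$ in $S$, changing $m$ by $o(n)$ changes $J_n^*$ by $o_\PP(n)$. We may therefore take $m=\lfloor Rn\rfloor$. Let
\[
\mathbb S_n=\{u\in\R^n:\|u\|^2=n,\ |\supp u|\le Rn\},\qquad N(v)=\max_{u\in\mathbb S_n}v^\top u=\sqrt n\max_{|S|=m}\|v_S\|.
\]
The processes $z_j(u)=n^{-1/2}(\G^\top u)_j$ are independent and centered Gaussian, with covariance $Q(u,u')=u^\top u'/n$. Put
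\[
H_n(u)=x^\top u-\frac\lambda2\sum_{j\le d}z_j(u)^2,\qquad\cE_n(\lambda)=\frac1n\max_{u\in\mathbb S_n}H_n(u).
\]
The main step is to prove that
\begin{equation}\label{eq_ground}
\cE_n(\lambda)\conp\cE(\lambda),\qquad\lambda>0 .
\end{equation}
Substituting $w'=su$ in \eqref{eq_dual} gives
\[
J_n^*/n=\sup_{s>0}\{2s\,\cE_n(s\rho^2n/d)-\sigma^2s^2\}.
\]
The function $\cE_n$ is at most $\|x\|/\sqrt n$ and has Lipschitz constant $\|\G\|^2/(2n)$. Hence $s$ can be restricted to a bounded interval, on which the convergence is uniform, and $J_n^*/n\conp\cI^*$. The bound $J_n^*\le\|x\|^2/\sigma^2$ gives convergence in $L^1$. Positivity follows from $J(S)\ge\|x_S\|^2/\|\K\|$.

Now let $\rho=\infty$ and $\kappa<R$. By \cite[Proposition 10.4]{HMT}, for $|S|=m$ and $t\ge1$ the smallest singular value of $\G_S$ is below $(m-d+1)/(et\sqrt m)$ with probability at most $t^{-(m-d+1)}$. For a large constant $t$, a union bound over at most $2^n$ sets shows that all these singular values exceed $c\sqrt n$ with probability tending to one. The least squares minimizers $b$ in \eqref{eq_J} are then uniformly bounded. Indicating the radius by a subscript, we obtain
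\[
J_\infty(S)\le J_{\rho_1}(S)\le J_\infty(S)+Cn/\rho_1^2\qquad\text{for all }|S|=m .
\]
Letting $\rho_1\to\infty$ proves the convergence. The limit is positive because $\sigma^2J_\infty(S)\sim\chi^2_{m-d}$ for fixed $S$.

\medskip
\textit{Proof of \eqref{eq_ground}.}
Fix an integer $K>4$ and a number $B>0$, and put
\[
\Lambda=B\lambda,\qquad T_n=\mathbb S_n\cap(K^{-1}\mathbb Z)^n,\qquad Z_n=\sum_{u\in T_n}e^{BH_n(u)},\qquad F_n=\frac1n\E\log Z_n .
\]
Lemma~\ref{lem_lattice} gives, with $C$ independent of $K$ and $B$,
\begin{equation}\label{eq_soft}
\limsup_{n\to\infty}\E\Big|\cE_n(\lambda)-\frac{\log Z_n}{nB}\Big|\le\frac{C_K}B+\frac C{\sqrt K}.
\end{equation}
Brackets $\la\cdot\ra$ denote the average over independent draws $u^1,u^2,\dots$ (replicas) from a random probability measure, and $Q_{\ell\ell'}=Q(u^\ell,u^{\ell'})$. Unless stated otherwise, this measure is the Gibbs measure, whose weights are proportional to the summands of the sum under consideration. If $z$ is an independent copy of $z_1$, Jensen's inequality yields
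\begin{equation}\label{eq_add}
-\tfrac\Lambda2\la z^2\ra\le\log\la e^{-\Lambda z^2/2}\ra\le0,\qquad\E\la z^2\ra^2\le3 .
\end{equation}
The Efron--Stein and Gaussian Poincar\'e inequalities now give $\Var(\log Z_n)=O(n)$, so it suffices to study $F_n$. By \eqref{eq_add}, we may also take $d=\lfloor\kappa n\rfloor$.

For a distribution function $\zeta$ on $[0,1]$, define
\begin{equation}\label{eq_Ah}
A_\zeta(s)=\frac1\Lambda+\int_s^1\zeta,\qquad h_\zeta(t)=\int_0^{t_+}A_\zeta^{-2},\qquad\Phi(\zeta)=-\frac12\int_0^1A_\zeta^{-1}.
\end{equation}
Call $\zeta$ \emph{regular} if it takes values $0<\zeta_1<\dots<\zeta_k<1$ on the intervals $[q_{l-1},q_l)$ of a partition $0=q_0<\dots<q_k=1$. For such $\zeta$, let $(\nu_\omega)_{\omega\in\mathbb N^k}$ be the weights of a Ruelle probability cascade with parameters $\zeta_1,\dots,\zeta_k$ \cite[Section 2.3]{Panchenko}. Put $q(\omega,\omega')=q_l$ if $\omega$ and $\omega'$ have exactly $l$ initial coordinates in common. The properties of cascades that we use are stated in Lemmas~\ref{lem_rpc} and~\ref{lem_gg}. Let $y(\omega)\in\R^n$ have independent centered Gaussian coordinates with covariance $\kappa h_\zeta(q(\omega,\omega'))$, and set
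\begin{align*}
\psi_n(\zeta)&=\frac1n\E\log\sum_\omega\nu_\omega\sum_{u\in T_n}e^{(Bx+y(\omega))^\top u},\\
\cP_n(\zeta)&=\psi_n(\zeta)+\kappa\Phi(\zeta)+\frac\kappa2\Big(\frac{h_\zeta(1)}\Lambda-\Lambda\Big).
\end{align*}
Two regular functions $\zeta,\tilde\zeta$ can be represented on one cascade by inserting levels of variance zero. Gaussian interpolation and Lemma~\ref{lem_rpc} then give
\[
|\psi_n(\zeta)-\psi_n(\tilde\zeta)|\le\frac\kappa2\big(|h_\zeta(1)-h_{\tilde\zeta}(1)|+\E|h_\zeta(q)-h_{\tilde\zeta}(\tilde q)|\big)\le C\|\zeta-\tilde\zeta\|_{L^1},
\]
where $(q,\tilde q)$ is the quantile coupling. Thus $\cP_n$ extends to all distribution functions on $[0,1]$, with a Lipschitz constant independent of $n$. We prove below that
\begin{align}
\limsup_{n\to\infty}F_n&\le\limsup_{n\to\infty}\cP_n(\zeta)\quad\text{for every }\zeta,\label{eq_upper}\\
\liminf_{n\to\infty}F_n&\ge\inf_{\zeta\text{ regular}}\liminf_{n\to\infty}\cP_n(\zeta).\label{eq_lower}
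\end{align}

To deduce \eqref{eq_ground}, let $L_n(v)=B^{-1}\log\sum_{u\in T_n}e^{Bv^\top u}$. By Lemma~\ref{lem_rpc},
\begin{equation}\label{eq_PD}
\cP_n(\zeta)/B=\cR_D(L_n)/n+\cC_\lambda(D),\qquad D=BA_\zeta\in\mathcal D_\lambda,
\end{equation}
for regular $\zeta$, and by continuity for every step function $\zeta$. Lemma~\ref{lem_lattice} gives $(1-\epsilon)N\le L_n\le N+C_Kn/B$ with $\epsilon=4/K$. The functional $\cR_D$ is monotone and, by H\"older's inequality, convex. Therefore
\[
\cR_D(N)\le\cR_D((1-\epsilon)N)+\epsilon\,\cR_D(2N).
\]
Each step of \eqref{eq_rec} preserves a Lipschitz constant $\ell$, and by Gaussian concentration it exceeds the ordinary expectation by at most $\gamma_l\Delta_l\ell^2/2$. Moreover, $N$ is $\sqrt n$-Lipschitz, $\sum_l\Delta_l\le\kappa\lambda^2$ and $\sum_l\gamma_l\Delta_l=\kappa(1/D(1)-1/D(0))\le\kappa\lambda$. Hence $\cR_D(2N)\le Cn$ uniformly over $\mathcal D_\lambda$. Combining this with \eqref{eq_lower}, \eqref{eq_PD} and Lemma~\ref{lem_scalar}, we get
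\[
\liminf_{n\to\infty}F_n/B\ge\cE(\lambda)-C/K .
\]

Conversely, fix $D\in\mathcal D_\lambda$. For large $B$, the function $D_B(s)=\min\{D(s),\lambda^{-1}+B(1-s)\}$ equals $BA_\zeta$ for a step distribution function $\zeta$. It agrees with $D$ up to a point $q_B$, with $q_B\to1$ as $B\to\infty$, and has slope $-B$ afterwards. Since $\|u\|^2=n$ on $T_n$, the step of \eqref{eq_rec} over $[q_B,1]$ adds the constant $\frac{n\kappa}2(\lambda-1/D(q_B))$ to $L_n$. The steps of $D$ over $[q_B,1]$ can only increase the convex function $L_n$. Consequently,
\[
\frac{\cR_{D_B}(L_n)}n\le\frac{\cR_D(N)}n+\frac{C_K}B+\frac\kappa2\Big(\lambda-\frac1{D(q_B)}\Big).
\]
Also $\cC_\lambda(D_B)\to\cC_\lambda(D)-\frac\kappa2(\lambda-1/D(1))$. By \eqref{eq_upper}, \eqref{eq_PD} and Lemma~\ref{lem_scalar},
\[
\limsup_{B\to\infty}\limsup_{n\to\infty}F_n/B\le\min\Psi_D+\cC_\lambda(D).
\]
Take the infimum over $D$, and let $B\to\infty$ and then $K\to\infty$ in \eqref{eq_soft}. This proves \eqref{eq_ground}.

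\medskip
\textit{Proof of \eqref{eq_upper}.}
By the Lipschitz bound we may assume that $\zeta$ is regular. Write $A=A_\zeta$ and $h=h_\zeta$. Let $q\sim\zeta$ and $\tilde q\sim\tilde\zeta$ be any two $[0,1]$-valued variables on one probability space. We claim that
\begin{equation}\label{eq_concave}
\Phi(\tilde\zeta)+\tfrac12\E[\tilde qh(q)]\le\Phi(\zeta)+\tfrac12\E[qh(q)].
\end{equation}
Indeed, $A(s)=\Lambda^{-1}+1-\E\max(s,q)$. Convexity of $t\mapsto1/t$ and of $t\mapsto\max(s,t)$ gives
\[
\frac1{A_{\tilde\zeta}(s)}\ge\frac1{A(s)}-\frac{A_{\tilde\zeta}(s)-A(s)}{A(s)^2}\ge\frac1{A(s)}+\frac{\E[(\tilde q-q)\one\{q>s\}]}{A(s)^2},
\]
and integration over $s$ yields \eqref{eq_concave}. Further, $\zeta h'=(1/A)'$, so integration by parts shows that
\begin{equation}\label{eq_parts}
h(1)-\E[qh(q)]=\int_0^1\zeta(s)\big(sh'(s)+h(s)\big)ds=\Big(\Lambda-\int_0^1\frac1A\Big)+\Big(\int_0^1\frac1A-\frac{h(1)}\Lambda\Big).
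\end{equation}

Let $W^\vartheta$ be the perturbation of Lemma~\ref{lem_gg}, and let $\Pi_t$ be a Poisson variable with mean $t\kappa n$. With all ingredients independent, define
\[
\varphi_n(t)=\frac1n\E_\vartheta\E\log\sum_{\omega,u}\nu_\omega\exp\Big\{\big(Bx+\sqrt{1-t}\,y(\omega)\big)^\top u-\frac\Lambda2\sum_{j\le\Pi_t}z_j(u)^2+W^\vartheta(u)\Big\}.
\]
The perturbation has variance $O(n^{2/3})$, so it changes the expected logarithm by $O(n^{2/3})$. Together with \eqref{eq_add}, this gives $\varphi_n(0)=\psi_n(\zeta)+o(1)$ and $\varphi_n(1)=F_n+o(1)$. Differentiating the Poisson weights and integrating by parts in $y$, we find
\begin{equation}\label{eq_deriv}
\varphi_n'(t)=\kappa\,\E_\vartheta\Big\{\E\log\la e^{-\Lambda z^2/2}\ra+\tfrac12\E\big\la Q_{12}\,h(q(\omega^1,\omega^2))\big\ra-\tfrac12h(1)\Big\}.
\end{equation}
The expression in braces is uniformly bounded.

The logarithm in $\varphi_n(t)$ has variance $O(n)$, uniformly in $\vartheta$. To see this, condition on everything except $(\nu,y)$. The conditional variance is bounded by Lemma~\ref{lem_rpc}. The conditional mean has variance $O(n)$ by \eqref{eq_add} and the Gaussian and Poisson Poincar\'e inequalities. Hence Lemma~\ref{lem_gg} applies to the $u$-marginal of the Gibbs measure.

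Fix $t\in(0,1)$. Choose $\vartheta^n\in\Theta_n$ at which the expression in braces is at least its $\vartheta$-average minus $o(1)$. Pass to a subsequence that realizes $\limsup_n\varphi_n'(t)$ and along which the array $(Q_{\ell\ell'})$ and $q(\omega^1,\omega^2)$ converge jointly in law. Let $(\tilde q,q)$ be the limit of $(Q_{12},q(\omega^1,\omega^2))$. Then $q\sim\zeta$ by Lemma~\ref{lem_rpc}, and $\tilde q$ has a distribution function $\tilde\zeta$ on $[0,1]$ by Lemma~\ref{lem_gg}. By Lemmas~\ref{lem_gg}--\ref{lem_row}, the first term in braces converges to $\Phi(\tilde\zeta)$. Now \eqref{eq_concave} and \eqref{eq_parts} give
\[
\limsup_{n\to\infty}\varphi_n'(t)\le\kappa\Phi(\zeta)+\frac\kappa2\Big(\frac{h(1)}\Lambda-\Lambda\Big).
\]
Integration over $t$ and Fatou's lemma prove \eqref{eq_upper}.

\medskip
\textit{Proof of \eqref{eq_lower}.}
Let $Z_n^\vartheta$ be $Z_n$ with $W^\vartheta$ added to the exponent. Fix $M$ with $T_M\ne\emptyset$, and put $M'=\lceil\kappa M\rceil$. Telescoping along residue classes modulo $M$ gives
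\[
M\liminf_{n\to\infty}F_n\ge\liminf_{n\to\infty}\E_\vartheta\big[\E\log Z_{n+M}^\vartheta-\E\log Z_n^\vartheta\big].
\]
We decrease $Z_{n+M}^\vartheta$ by summing only over $(u,v)\in T_n\times T_M\subset T_{n+M}$ and by using $d+M'$ processes $z_j$. We then replace its perturbation by the $n$-dimensional one, $W^\vartheta(u)$. The two covariances differ by $O(n^{-1/3})$ uniformly, so by Gaussian interpolation this costs $o(1)$.

Put $\epsilon=M/(n+M)$. In the larger system, $z_j(u,v)=\sqrt{1-\epsilon}\,z_j(u)+\sqrt\epsilon\,z_j'(v)$, where $z_j'(v)=M^{-1/2}\sum_{i\le M}\G_{n+i,j}v_i$. Define
\[
P(u,u')=\frac1n\sum_{j\le d}z_j(u)z_j(u'),\qquad y_i(u)=-\frac\Lambda{\sqrt n}\sum_{j\le d}\G_{n+i,j}z_j(u),\quad i\le M .
\]
Given the $n$-dimensional system, the $y_i$ are independent centered Gaussian processes with covariance $\Lambda^2P$. Expanding the squares, we obtain
\begin{equation}\label{eq_cavity}
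M\liminf_{n\to\infty}F_n\ge\liminf_{n\to\infty}\E_\vartheta I_n(\vartheta),\qquad I_n(\vartheta)=\E\log\Big\la\sum_{v\in T_M}e^{\Xi_n(u,v)}\Big\ra .
\end{equation}
Here the Gibbs measure is that of $Z_n^\vartheta$ and, with $x'=(x_{n+1},\dots,x_{n+M})^\top$,
\[
\Xi_n=Bx'^\top v+(1-\epsilon)\Big[y(u)^\top v+\frac{\Lambda M}2P(u,u)\Big]-\frac{\Lambda\epsilon}2\sum_{j\le d}z_j'(v)^2-\frac\Lambda2\sum_{j=d+1}^{d+M'}z_j(u,v)^2 .
\]
We have $P(u,u)\le\|\G\|^2/n$, where $\G$ is the original $n\times d$ matrix. Therefore, uniformly in $\vartheta$ and for large $n$,
\begin{equation}\label{eq_mom}
\E\la\Xi_n^2+e^{2\Xi_n}\ra\le C .
\end{equation}
In particular, $I_n$ is uniformly bounded.

Apply Lemma~\ref{lem_gg} to $Z_n^\vartheta$, and also to the reduced system in which $z_1$ and $z_2$ are omitted. Choose $\vartheta^n$ in the intersection of the two sets $\Theta_n$ with $I_n(\vartheta^n)\le\E_\vartheta I_n+o(1)$. Pass to a subsequence that realizes the lower limit on the right of \eqref{eq_cavity} and along which both overlap arrays converge. Let $\zeta$ be the limit law of $Q_{12}$ in the reduced system, and let $h=h_\zeta$ and $q\sim\zeta$.

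The full Gibbs measure is the reduced one tilted by $e^{-\Lambda(z_1^2+z_2^2)/2}$. The functions $z^8$ and $e^{-\Lambda z^2/2}$ are oppositely monotone in $|z|$, so such a tilt can only decrease the average of $z^8$. Hence $\E\la z_j^8\ra\le105$ in the full system, and likewise for tilted cascades. After truncation, Lemmas~\ref{lem_cont} and~\ref{lem_row} therefore apply to products of up to four factors. They show that $Q_{12}$ has limit law $\zeta$ in the full system as well. With $p_j=\Lambda^2z_j(u^1)z_j(u^2)$, they also give
\[
\E\la p_1h(Q_{12})\ra\to\E h(q)^2,\qquad\E\la p_1p_2\ra\to\E h(q)^2,
\]
as well as $\Lambda^2\E\la z_1^2\ra\to h(1)$ and $\Lambda^4\E\la z_1^2z_2^2\ra\to h(1)^2$. Expanding squares and using the symmetry in $j$, we conclude that
\begin{equation}\label{eq_sync}
\E\big\la\big(\Lambda^2P(u^\ell,u^{\ell'})-\kappa h(Q_{\ell\ell'})\big)^2\big\ra\to0\qquad\text{for all }\ell,\ell'\ge1 .
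\end{equation}
The case $\ell=\ell'$ and the law of large numbers give $\E\la|\Xi_n-\Xi|\ra\to0$, where
\[
\Xi=(Bx'+y(u))^\top v-\frac\Lambda2\sum_{j=d+1}^{d+M'}z_j(u)^2+\frac{\kappa M}2\Big(\frac{h(1)}\Lambda-\Lambda\Big).
\]
The bound \eqref{eq_mom} also holds for $\Xi$. Thus $\la\sum_ve^{\Xi_n}\ra-\la\sum_ve^\Xi\ra\to0$ in $L^1$, and both logarithms are bounded in $L^2$. We may therefore replace $\Xi_n$ by $\Xi$ in $I_n(\vartheta^n)$. For the same reason we may restrict to the event $\|\G\|^2\le Cn$.

By \eqref{eq_sync} and Lemma~\ref{lem_gg}, the covariance arrays of the $y_i$ and of the new $z_j$ have the same joint limit as those of the cascade processes for regular $\zeta^{(r)}\to\zeta$. On a cascade, independent terms in the exponent contribute additively by Lemma~\ref{lem_rpc}. Lemmas~\ref{lem_cont} and~\ref{lem_row} now yield
\[
I_n(\vartheta^n)\to M\cP_M(\zeta)+(M'-\kappa M)\Phi(\zeta)\ge M\cP_M(\zeta)-\Lambda/2 .
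\]
For each large $M$ we have found $\zeta=\zeta^M$ with $\liminf_nF_n\ge\cP_M(\zeta^M)-\Lambda/(2M)$. Take an $L^1$-convergent subsequence of $(\zeta^M)$ and approximate its limit by a regular function. The uniform Lipschitz bound gives \eqref{eq_lower}. \qed

\subsection{Proof of Theorem \ref{thm_bound}}

The value $\cI^*$ is continuous in $\rho$, by the scaling bound and by its definition at $\rho=\infty$. The lower bound in (a) follows from Lemma~\ref{lem_bayes} and Theorem~\ref{thm_limit} on letting $\rho_1\uparrow\rho$. The set $S^*$ is a function of $(x,\G\G^\top)$, so Lemma~\ref{lem_law} gives equality for $\hat\theta_{S^*}$.

For (b), let $\eta\sim\mathcal N(0,\rho_1^2\I_d/d)$ with $\rho_1<\rho$, and compute $J$, $\K$ and $\cI^*$ with $\rho_1$. Condition on $\X$ and the randomization. Given the earlier responses, the $k$th response is normal. Its mean is affine in $\theta$, and its variance does not depend on $\theta$. After standardization it is $e_k\sim\mathcal N((\theta-\theta_n)a_k,1)$, where $a_k$ is a function of the past. The product of the conditional densities is the $\mathcal N(\theta x_S,\K_S)$ density evaluated at $Y_S$. Comparing the coefficients of $\theta^2$ gives $\sum_{k\le m}a_k^2=J(S)\le J_n^*$.

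Give the statistician one more observation $e_{m+1}$ of the same form, with $a_{m+1}^2=J_n^*-J(S)$. The log-likelihood ratio of $\theta_n+t/\sqrt n$ against $\theta_n$ is then
\[
\frac t{\sqrt n}\sum_{k\le m+1}a_ke_k-\frac{t^2J_n^*}{2n}.
\]
Under $\theta_n$, successive conditioning shows that the sum has conditional moment generating function $s\mapsto e^{s^2J_n^*/2}$. Hence the log-likelihood ratio converges in law to $\mathcal N(-t^2\cI^*/2,t^2\cI^*)$. The Neyman--Pearson lemma gives the stated bound, at radius $\rho_1$, for the power averaged over $\eta$. Since $\PP(\|\eta\|>\rho)\to0$, the claim follows as $\rho_1\uparrow\rho$. \qed

\subsection{Proof of Theorem \ref{thm_clt}}

The kernel of $\hat\rho^2$ has mean $\|\eta\|^2$ and variance $O(d)$, and its first-order projection has variance $O(1)$. Before truncation, therefore, $\Var(\hat\rho^2)=O(n_0^{-1}+dn_0^{-2})\to0$. It follows that $\hat\rho^2-\|\eta\|^2\conp0$ and $\hat\sigma^2\conp\sigma^2$.

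Apply Lemma~\ref{lem_law} to the remaining observations, which are independent of the pilot sample. Conditionally, $\hat J_n^{1/2}(\hat\theta_n-\theta)$ has the law of
\[
\frac{\sigma\|w\|\,\xi+\|\eta\|d^{-1/2}\|\G^\top w\|\,\sqrt d\,\upsilon}{\big(\hat\sigma^2\|w\|^2+\hat\rho^2\|\G^\top w\|^2/d\big)^{1/2}} .
\]
Since $\|\G^\top w\|^2/d=O_\PP(1)\|w\|^2$, the squares of the two coefficients sum to $1+o_\PP(1)$. As $(\xi,\sqrt d\,\upsilon)\cond\mathcal N(0,\I_2)$, the central limit theorem follows. The statements about $\hat J_n$ follow from Theorem~\ref{thm_limit} for the remaining observations, the scaling bound and the monotonicity of $J$ in $\rho$. \qed

\subsection{Proof of Theorem \ref{thm_ind}}

\textit{Proof of (a).} Put $v=U(R)/R$ and $\Gam_S=(d\rho^{-2}\I_d+\sigma^{-2}\G_S^\top\G_S)^{-1}$. The gradient of $\tr\Gam_S$ with respect to $\G_S$ is $-2\sigma^{-2}\G_S\Gam_S^2$, whose Frobenius norm is at most $C/n$. Gaussian concentration and a union bound give
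\[
\max_S|\tr\Gam_S-\E\tr\Gam_S|=O_\PP(n^{-1/2}).
\]
For deterministic $S$ with $|S|/n\to R$, the Marchenko--Pastur law shows that $\E\tr\Gam_S$ converges to the positive root $T$ of $\kappa=\kappa T/\rho^2+RT/(\sigma^2+T)$. By \eqref{eq_U}, $T=1/v-\sigma^2$. Hence $\tr\Gam_S\conp1/v-\sigma^2$ for every random set with $|S|/n\conp R$.

Let $S$ come from an independent rule, and put $\delta_i=\one\{i\in S\}$. The minimizer in \eqref{eq_J} is $b=\rho^2\G^\top w/d$. Let $b'$ and $\Gam'$ belong to $S\setminus\{1\}$. They are independent of $(\delta_1,x_1,g_1)$, and the Sherman--Morrison formula gives
\[
w_1=\delta_1\frac{x_1-g_1^\top b'}{\sigma^2+g_1^\top\Gam'g_1},\qquad b-b'=\Gam'g_1w_1 .
\]
Here $\|\Gam'\|\le\rho^2/d$ and $\|b'\|^2\le\rho^2\|x\|^2/(d\sigma^2)$. Thus $\sigma^2+g_1^\top\Gam'g_1\conp1/v$, and
\[
\E\big(w_1-v\delta_1(x_1-g_1^\top b')\big)^2\to0,\qquad\E\|b-b'\|\to0 .
\]
Let $\bar b=\E b'$, a bounded vector, and put $k_1=g_1^\top\bar b$. By exchangeability and independence,
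\begin{align*}
\E J(S)/n&=\E[w_1x_1]=v\,\E[\delta_1(x_1-k_1)x_1]+o(1),\\
0\le\frac d{n\rho^2}\|\bar b\|^2&=\E[w_1k_1]+o(1)=v\,\E[\delta_1(x_1-k_1)k_1]+o(1).
\end{align*}
Adding the two lines gives
\[
\E J(S)/n\le v\,\E[\delta_1(x_1^2-k_1^2)]+o(1)\le v\,\E[\delta_1x_1^2]+o(1).
\]
Since $\E\delta_1\to R$, we have $\E[\delta_1x_1^2]\le R^++o(1)$. For uniform sampling this expectation tends to $R$. Lemma~\ref{lem_bayes} and the continuity of $U$ in $\rho$ give both lower bounds on $\cV$.

For $S=S_0$ and for uniform sampling, $(S,x)$ is independent of $\G$. By rotation invariance, $J(S)/\|x_S\|^2$ then has the law of a diagonal entry of $\K_S^{-1}$. This entry has the form $(\sigma^2+g^\top\Gam'g)^{-1}$ with $g$ standard normal and independent of $\Gam'$, so it converges to $v$. Hence $J(S)/n$ converges to $R^+v$ and $Rv$, respectively, and Lemma~\ref{lem_law} completes the proof.

\medskip
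\textit{Proof of (b).} Let $w$ and $b$ belong to $S_0$, and put $r=x-\K w$. We have $b=\sigma^{-2}\Gam_{S_0}\G_{S_0}^\top x_{S_0}$ and $\|\G_{S_0}^\top x_{S_0}\|^2/\|x_{S_0}\|^2\sim\chi_d^2$. With probability tending to one, $\Gam_{S_0}\succeq cn^{-1}\I_d$, and therefore $\|b\|\ge c$.

Given $x$ and $\G_{S_0}$, the residuals $r_i=x_i-g_i^\top b$, $i\notin S_0$, are independent $\mathcal N(x_i,\|b\|^2)$ variables. For every $L$ there is thus an $\epsilon\in(0,R/2)$ such that, with probability tending to one, at least $k=\lfloor\epsilon n\rfloor$ of them exceed $L$ in absolute value. Form $S_1$ from $S_0$ by removing the $k$ indices with the smallest $|w_i|$ and adding the $k$ outside indices with the largest $|r_i|$. By Lemma~\ref{lem_exchange},
\[
J(S_1)\ge J(S_0)+k(cL^2-C)
\]
with probability tending to one, where $c$ and $C$ do not depend on $L$. For large $L$ this gives $J(S_1)/n\ge\cI_{\rm ind}+\epsilon-o_\PP(1)$. Theorem~\ref{thm_limit} with $m=\lceil Rn+n^{2/3}\rceil$ yields $\cI^*\ge\cI_{\rm ind}+\epsilon$. Finally, $S_1$ is a function of $(x,\G\G^\top)$, so Lemma~\ref{lem_law} applies to $\hat\theta_{S_1}$. \qed

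\subsection{Proof of Corollary \ref{cor_gap}}

Let $w$ be a basic solution of Elfving's linear program, which minimizes $\|w\|_1$ subject to $\X^\top w=c_n$. Its support $S$ has at most $p$ elements. The constraint is equivalent to $x^\top w=1$ and $\G^\top w=0$. The feasible point of least Euclidean norm has squared norm distributed as $1/\chi^2_{n-d}$. Hence $\|w\|_1^2\le2/(1-\kappa)$ with probability tending to one.

By the Kashin--Garnaev--Gluskin theorem for Gaussian matrices \cite[Chapter 10]{FoucartRauhut}, with probability tending to one every $w\in\ker\G^\top$ satisfies $\|w\|^2\le Cd^{-1}\log(en/d)\|w\|_1^2$, with an absolute constant $C$. Inserting multiples of $w$ into \eqref{eq_dual} gives $J(S)\ge1/(\sigma^2\|w\|^2)$. The first claim follows from Theorem~\ref{thm_limit} with budget $\max\{m,p\}$.

If $\kappa=R$, then \eqref{eq_U} at $r=R$ reads $\sigma^2U(R+\rho^2U)=R^2$. Thus $U\le R/(\sigma\rho)$ and $\cI_{\rm ind}\le1/(\sigma\rho)$. \qed

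\subsection{Proof of Theorem \ref{thm_app}}

We first verify that, for $r>0$,
\begin{equation}\label{eq_Uvar}
U(r)=\min_{t\ge0}\Big\{\frac{\big(\sqrt{r(1+t^2)}-\sqrt\kappa\,t\big)_+^2}{\sigma^2}+\frac{\kappa t^2}{\rho^2}\Big\}.
\end{equation}
At the minimizer, $t>0$ and $s=\sigma^{-2}(\sqrt{r(1+t^2)}-\sqrt\kappa\,t)>0$. With $\chi=\sqrt{r/(1+t^2)}$, stationarity means that $s(\sqrt\kappa-\chi t)=\kappa t/\rho^2$. The minimum is therefore $U=s\chi$, and $t=s\sqrt\kappa/(U+\kappa/\rho^2)$. Multiplying the definition of $s$ by $\sigma^2\chi$ gives $\sigma^2U=r-\kappa U/(U+\kappa/\rho^2)$, which is \eqref{eq_U}.

\medskip
\textit{Proof of $\cI^*<U(R^+)$.} By Lemma~\ref{lem_scalar}, a constant function $D=1/\tau$ has
\[
\min\Psi_D+\cC_\lambda(D)=\sqrt{R^+(1+\kappa\tau^2)}-\kappa\tau+\frac{\kappa\tau^2}{2\lambda}.
\]
Let $\cE_0(\lambda)$ be the minimum of the right side over $\tau\ge0$. The minimizer satisfies
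\begin{equation}\label{eq_tau}
\chi+1/\lambda=1/\tau,\qquad\chi=\sqrt{R^+/(1+\kappa\tau^2)},
\end{equation}
so $\tau\in(0,\lambda)$. We show that $\cE(\lambda)<\cE_0(\lambda)$. Fix this $\tau$ and the optimal $(a,\mu)$, and write $f=f^{a,\mu}$. For all $t>0$ we have $a/2+\mu R+\E f(\sqrt t\,\xi)\ge a/2+R^+t/(2a)\ge\sqrt{R^+t}$, with equality at $t=1+\kappa\tau^2$. At that point, $t\mapsto\E f(\sqrt t\,\xi)$ therefore has derivative $\chi/2$.

For $q\in(0,1)$, consider $D_\epsilon(s)=1/\tau+\epsilon\min\{1-s,1-q\}$. Put $c_q=\int_q^1s\,ds$. At $\epsilon=0$, the derivatives of $\int D_\epsilon^{-2}$ and $\int D_\epsilon^{-1}$ are $-2\tau^3c_q$ and $-\tau^2c_q$. Let $(V_s)$ be a Brownian motion with variance rate $\kappa\tau^2$ and standard normal initial value. Expanding \eqref{eq_rec} gives
\[
\cR_{D_\epsilon}(f)=\E f(V_1)-\epsilon\kappa\chi\tau^3c_q+\frac\epsilon2\E\Var(f(V_1)\mid V_q)+o(\epsilon).
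\]
By the Clark--Ocone formula, the expected variance is $\kappa\tau^2\int_q^1\Upsilon(s)\,ds$, where $\Upsilon(s)=\E[(\E[f'(V_1)\mid V_s])^2]$. Using \eqref{eq_tau}, we obtain
\begin{equation}\label{eq_AT}
\frac d{d\epsilon}\Big|_{0+}\big\{\Psi_{D_\epsilon}(a,\mu)+\cC_\lambda(D_\epsilon)\big\}=\frac{\kappa\tau^2}2\int_q^1(\Upsilon(s)-s)\,ds .
\end{equation}
By \eqref{eq_stat}, $\Upsilon(1)=1$. If $b_j$ are the normalized Hermite coefficients of $f'(V_1)$, then
\[
\Upsilon(s)=\sum_{j\ge0}b_j^2\Big(\frac{1+\kappa\tau^2s}{1+\kappa\tau^2}\Big)^j .
\]
Since $\mu>0$, the function $f'$ has jumps. It is not in the Gaussian Sobolev space, so $\sum_jjb_j^2=\infty$. Hence $(1-\Upsilon(s))/(1-s)\to\infty$ as $s\uparrow1$, and \eqref{eq_AT} is negative for $q$ near one. This proves $\cE(\lambda)<\cE_0(\lambda)$.

The supremum in \eqref{eq_Istar} is attained at some $s>0$, because $\cE$ is continuous, $\cE\le1$ and $\cI^*>0$. Thus $\cI^*<\sup_{s>0}\{2s\cE_0(s\rho^2/\kappa)-\sigma^2s^2\}$. Substitute $t=\sqrt\kappa\,\tau$ and use $\sup_s\min_t\le\min_t\sup_s$. By \eqref{eq_Uvar}, the resulting bound is $U(R^+)$.

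\medskip
\textit{Proof of the bound on $J_n^{\rm app}$.} Define $N$ with the budget $m$. By the minimax theorem,
\[
J_n^{\rm app}=\min_b\Big\{\frac{N(x-\G b)^2}{n\sigma^2}+\frac{d\|b\|^2}{\rho^2}\Big\}.
\]
For fixed $t$, Gordon's min--max comparison \cite{Gordon}, applied conditionally on $x$, gives
\[
\E\min_{\|b\|=t}\max_u u^\top(x-\G b)\ge\E\min_{\|b\|=t}\max_u\big\{u^\top(x+t\xi)+\sqrt n\,\xi'^\top b\big\},
\]
where $u$ ranges over the $m$-sparse vectors of norm $\sqrt n$ and $\xi,\xi'$ are independent standard normal vectors. The right side is $n(\sqrt{R^+(1+t^2)}-\sqrt\kappa\,t)+o(n)$. The random variable on the left is $\sqrt{n(1+t^2)}$-Lipschitz in $(x,\G)$ and $\sqrt n\|\G\|$-Lipschitz in $t$. The lower bound therefore holds in probability, uniformly for bounded $t$. The optimal $b$ satisfies $\|b\|^2\le\rho^2\|x\|^2/(d\sigma^2)$, so \eqref{eq_Uvar} completes the proof. \qed

\section{Auxiliary results}

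The first three lemmas concern the statistical model.

\begin{lemma}\label{lem_exchange}
Let $\rho<\infty$, $w=\K_S^{-1}x_S$ and $r=x-\K w$. Let $S_-$ consist of the $k$ indices in $S$ with the smallest $|w_i|$, and let $S_+$ be disjoint from $S$. Then
\[
J\big((S\setminus S_-)\cup S_+\big)\ge J(S)+\frac{\|r_{S_+}\|^2}{\|\K\|}-\frac{k\|\K\|\|x\|^2}{\sigma^4|S|}.
\]
\end{lemma}

\begin{proof}
Insert $w+e$ into \eqref{eq_dual}, where $e=r_{S_+}/\|\K\|-w_{S_-}$. The value is at least $J(S)+2r^\top e-\|\K\|\|e\|^2$. Now use $r_S=0$, $\|w_{S_-}\|^2\le k\|w\|^2/|S|$ and $\|w\|\le\|x\|/\sigma^2$.
\end{proof}

The next argument is a standard use of rotation invariance; see, for example, \cite{ElKaroui}.

\begin{lemma}\label{lem_law}
Let $w$ be a function of $(x,\G\G^\top)$ and of independent randomization. Given these variables, $w^\top(Y-\theta x)$ has the law of $\sigma\|w\|\xi+\|\eta\|\|\G^\top w\|\upsilon$, where $\upsilon$ is a coordinate of an independent uniform unit vector in $\R^d$. If $S$ is a function of the same variables and $J(S)/n\ge\cI-o_\PP(1)$ for some $\cI>0$, then $\hat\theta_S$ has $\cV\le1/\cI$.
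\end{lemma}

\begin{proof}
Multiplying $\G$ from the right by an independent Haar matrix preserves its law and leaves $w$ unchanged. This proves the first claim. For $\|\eta\|\le\rho$, the conditional mean squared error of $\hat\theta_S$ is then at most $1/J(S)$. The truncated risk is thus at most $\E\min\{n/J(S),L\}$.
\end{proof}

\begin{lemma}\label{lem_bayes}
Let $0<\rho_1<\rho$. Suppose that a sequence of selection rules or independent rules satisfies $\E J_{\rho_1}(S)/n\le\cI+o(1)$, uniformly over all $(\theta,\eta)$. Then every estimator has $\cV\ge1/\cI$.
\end{lemma}

\begin{proof}
Use independent priors $\theta\sim\mathcal N(0,L/n)$ and $\eta\sim\mathcal N(0,\rho_1^2\I_d/d)$. The selection mechanism contributes no factor depending on $(\theta,\eta)$ to the likelihood. Hence the posterior of $\sqrt n\theta$ is normal with variance $V=(L^{-1}+J_{\rho_1}(S)/n)^{-1}\le L$. By Anderson's lemma and Jensen's inequality, the Bayes risk for the loss truncated at $L^2$ is at least
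\[
\E\min\{V\xi^2,L^2\}\ge\E V\cdot\E\min\{\xi^2,L\}\ge\frac{\E\min\{\xi^2,L\}}{L^{-1}+\cI+o(1)} .
\]
The loss is bounded and $\PP(\|\eta\|>\rho)\to0$. Let $n\to\infty$ and then $L\to\infty$.
\end{proof}

The remaining lemmas use the notation of Section~\ref{sec_main}.

\begin{lemma}\label{lem_lattice}
We have $|T_n|\le e^{C_Kn}$. For large $n$, every $u\in\mathbb S_n$ is within distance $\sqrt{8n/K}$ of $T_n$, and $\max_{u\in T_n}v^\top u\ge(1-4/K)N(v)$ for all $v$.
\end{lemma}

\begin{proof}
The cardinality bound follows by comparing volumes. Let $u$ be supported in $S$ with $|S|=m$. Set its four smallest coordinates in $S$, in absolute value, to zero, and round the others towards zero to $K^{-1}\mathbb Z$. The result $u''$ satisfies $\|u-u''\|^2\le n/K^2+4n/m\le4n/K^2$ for large $n$. The nonnegative integer $K^2(n-\|u''\|^2)$ is a sum of four squares. Fill the four coordinates accordingly, with the signs of $u$. This gives $u'\in T_n$, supported in $S$, with $u^\top u'\ge\|u''\|^2\ge(1-4/K)n$. The distance bound follows. For the last claim, take $u$ proportional to $v_S$ for a maximizing set $S$.
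\end{proof}

\begin{lemma}\label{lem_scalar}
For $D\in\mathcal D_\lambda$, the minimum of $\Psi_D$ is attained at a point with $\mu>0$, and $\cR_D(N)/n\to\min\Psi_D$.
\end{lemma}

\begin{proof}
Write $f=f^{a,\mu}$. Since $v_iu_i\le au_i^2/2+\mu\one\{u_i\ne0\}+f(v_i)$, we have
\[
N(v)\le F(v):=n(a/2+\mu R)+\sum_if(v_i).
\]
The recursion is additive over coordinates, so $\cR_D(N)\le\cR_D(F)=n\Psi_D(a,\mu)$.

A step of \eqref{eq_rec} maps $v^2/(2a)$ to $v^2/(2(a-\gamma_l\Delta_l))$ plus a nonnegative constant if $a>\gamma_l\Delta_l$, and to $+\infty$ otherwise. Put $a_0=\sum_l\gamma_l\Delta_l$. As $0\le v^2/(2a)-f(v)\le\mu$, the function $\Psi_D$ is finite exactly for $a>a_0$, and its sublevel sets are compact in $(a_0,\infty)\times[0,\infty)$. Let $(a,\mu)$ be a minimizer.

Define a Markov chain as follows. The initial state $V_0$ is standard normal, and $V_l$ has density $\exp\{\gamma_l(f_l(V_l)-f_{l-1}(V_{l-1}))\}$ with respect to $\mathcal N(V_{l-1},\Delta_l)$. Its endpoint $V=V_k$ has a density with Gaussian tails. Differentiation under the integral signs gives
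\[
\partial_\mu\Psi_D=R-\PP(V^2>2a\mu),\qquad\partial_a\Psi_D=\frac12-\frac{\E[V^2\one\{V^2>2a\mu\}]}{2a^2}.
\]
The first expression is negative at $\mu=0$. Hence $\mu>0$ and
\begin{equation}\label{eq_stat}
\PP(V^2>2a\mu)=R,\qquad\E[V^2\one\{V^2>2a\mu\}]=a^2 .
\end{equation}
Let $\mathbf V$ consist of $n$ independent copies of $V$. Jensen's inequality at each step of \eqref{eq_rec} gives $\cR_D(N)\ge\cR_D(F)+\E[N(\mathbf V)-F(\mathbf V)]$. By \eqref{eq_stat}, $\E F(\mathbf V)=na$, and the law of large numbers gives $N(\mathbf V)/n\conp a$. Fatou's lemma completes the proof.
\end{proof}

The next two lemmas are known. For the first, see \cite[Theorems 2.9 and 4.4]{Panchenko} and \cite{PanchenkoTalagrand}.

\begin{lemma}\label{lem_rpc}
Let $\zeta$ be regular. Attach independent Gaussian vectors, identically distributed within each level, to the non-root vertices of the tree with leaves $\mathbb N^k$. Let $X_k(\omega)$ be a fixed function of the vectors on the path to $\omega$, with $\E(|X_k|+e^{X_k})<\infty$. Put $X_{l-1}=\zeta_l^{-1}\log\E_le^{\zeta_lX_l}$, where $\E_l$ integrates the vector at level $l$.
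\begin{enumerate}[label=(\alph*)]
\item The variable $\log\sum_\omega\nu_\omega e^{X_k(\omega)}$ has mean $X_0$, and its variance is bounded by a constant that depends only on $\zeta$.
\item Draw two leaves with probabilities proportional to $\nu_\omega e^{X_k(\omega)}$, and average over all randomness. Then $q(\omega^1,\omega^2)\sim\zeta$. Given $q(\omega^1,\omega^2)=q_l$, the vectors on the two paths agree up to level $l$ and evolve conditionally independently afterwards. At level $j$ they have conditional density $e^{\zeta_j(X_j-X_{j-1})}$ with respect to their original law.
\end{enumerate}
\end{lemma}

The second combines the perturbative Ghirlanda--Guerra identities \cite[Theorem 3.2]{Panchenko} with their consequences \cite[Theorems 2.13--2.17]{Panchenko}. The former result is stated for the hypercube, but its proof uses only that $Q(u,u)=1$.

\begin{lemma}\label{lem_gg}
Let $W_r$, $r\ge1$, be independent centered Gaussian processes on $T_n$ with covariances $Q^r$, and put $W^\vartheta=n^{1/3}\sum_r2^{-r}\vartheta_rW_r$. Let $\mu_n$ be an independent random finite measure on $T_n$. Suppose that $\Var(\log\int e^{W^\vartheta}d\mu_n)\le Cn$ for all $\vartheta\in[0,3]^{\mathbb N}$. Let $\PP_\vartheta$ and $\E_\vartheta$ refer to independent uniform $\vartheta_r\in[1,2]$.

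Then there are sets $\Theta_n$ with $\PP_\vartheta(\Theta_n)\to1$ and the following property. Let $\vartheta^n\in\Theta_n$, and draw replicas from the normalized measure $e^{W^{\vartheta^n}}d\mu_n$. In every subsequential limit in law of $(Q_{\ell\ell'})$, the entry $Q_{12}$ has a distribution function $\zeta$ on $[0,1]$. The limit array is also the limit in law of the arrays $(q(\omega^\ell,\omega^{\ell'}))$ sampled from the cascades of any regular $\zeta^{(r)}\to\zeta$.
\end{lemma}

The following is a variant of \cite[Theorem 1.3]{Panchenko}.

\begin{lemma}\label{lem_cont}
Consider random probability measures with averages $\la\cdot\ra_n$. Conditionally on them, let $\mathbf z_n$ be centered Gaussian processes with a fixed number of independent components and uniformly bounded covariances. Suppose that the covariance arrays, evaluated at replicas, converge jointly in law. Let $\Xi$ be continuous with $-C(1+\|\mathbf z\|^2)\le\Xi(\mathbf z)\le C(1+\|\mathbf z\|)$. Let $f$ be a bounded continuous function of the values $\mathbf z_n^1,\mathbf z_n^2$ at two replicas and of their covariances. Then
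\[
\E\log\la e^{\Xi(\mathbf z_n)}\ra_n\qquad\text{and}\qquad\E\frac{\la fe^{\Xi(\mathbf z_n^1)+\Xi(\mathbf z_n^2)}\ra_n}{\la e^{\Xi(\mathbf z_n)}\ra_n^2}
\]
converge, and the limits depend only on the limit law of the arrays.
\end{lemma}

\begin{proof}
Each bracket differs from an empirical average over $r$ pairs of replicas by $O(r^{-1/2})$ in $L^2$, uniformly in $n$. For fixed $r$, the joint law of these averages converges to a limit determined by the arrays. The same is therefore true of the two brackets. By Jensen's inequality and the growth condition, $\log\la e^\Xi\ra_n$ is bounded in $L^2$. This gives uniform integrability and keeps the denominator away from zero in probability. The ratio is bounded by $\sup|f|$.
\end{proof}

\begin{lemma}\label{lem_row}
Let $\zeta$ be regular, and let $z_1,z_2$ be independent centered Gaussian processes with covariance $q(\omega,\omega')$. Then $\E\log\sum_\omega\nu_\omega e^{-\Lambda z_1(\omega)^2/2}=\Phi(\zeta)$. Draw two leaves from the cascade tilted by $e^{-\Lambda(z_1^2+z_2^2)/2}$. Then $q=q(\omega^1,\omega^2)\sim\zeta$. Given $q$, the pairs $\Lambda(z_j(\omega^1),z_j(\omega^2))$, $j=1,2$, are independent and centered Gaussian, with variances $h_\zeta(1)$ and covariance $h_\zeta(q)$.
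\end{lemma}

\begin{proof}
Write $z_1$ as a sum of independent increments along the path, with variances $\delta_l=q_l-q_{l-1}$ and partial sums $s_l$. Put $A_l=A_\zeta(q_l)$, so that $A_k=1/\Lambda$ and $A_{l-1}=A_l+\zeta_l\delta_l$. Gaussian integration solves the recursion of Lemma~\ref{lem_rpc}:
\[
X_l=-\frac{s_l^2}{2A_l}-\frac12\int_{q_l}^1A_\zeta^{-1}.
\]
Thus $X_0=\Phi(\zeta)$. Under the tilted transition, $s_l$ is normal with mean $s_{l-1}A_l/A_{l-1}$ and variance $\delta_lA_l/A_{l-1}$. Hence $s_l/A_l$ has independent centered Gaussian increments with variances $\delta_l/(A_lA_{l-1})=h_\zeta(q_l)-h_\zeta(q_{l-1})$, and it ends at $\Lambda z_1$. For two processes the recursion is additive and the transitions factorize. Lemma~\ref{lem_rpc}(b) gives the claim.
\end{proof}

\end{document}
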